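# Tropical Support Vector Machines on Tree Space and their $2N-3$ Support Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gene tree with $N$ leaves enters a support vector machine (SVM) as a vector of $\binom N2$ distances. We ask how many training trees a tropical SVM actually depends on. For equidistant trees, we construct a maximum margin tropical SVM that is determined by at most $2N-3$ of them, and we show that this number is best possible for every $N\ge3$. Consequently, its expected error from $n$ separable observations is at most $(2N-3)/(n+1)$. This rate is optimal up to a constant factor, while a classical SVM can have error of order $N^2/n$. The same method shows that tropical SVMs have VC dimension exactly $2N-3$ on tree space, and that the $m$-th Tverberg number of tree space is exactly $m(N-1)$ for every $m\ge2$. We close with open problems.

## 1. Introduction

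Phylogenomic studies often compare two collections of gene trees on the same $N$ taxa. Each tree is recorded through its $d=\binom N2$ pairwise distances, so even for moderate $N$ there may be fewer loci than coordinates. It is therefore important to know how many trees a classifier needs.

For a classical hard margin SVM in $\mathbb R^d$, the answer comes from support vectors. Some $d+1$ training points determine the optimal hyperplane, and hence the expected error from $n$ separable observations is at most $(d+1)/(n+1)$ [3, 17].

Tropical SVMs were introduced by Gärtner and Jaggi [7]. Tang, Wang and Yoshida [16] applied them to equidistant trees and found formulas for the margin when each category occupies one sector. They also asked for a geometric reason why the method does well on ultrametrics [16, Section 7]. On the whole tropical projective torus, tropical SVMs have VC dimension $d$ [11], and Yoshida, Takamori, Matsumoto and Miura [18] derived error bounds from this fact. For trees, those bounds require a sample size of order at least $N^2$, as in the classical case.

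Here we ask: *how many support trees does a tropical SVM have?* Counting variables in the linear programming problems of [16] does not answer this. Deleting a tree can make a different assignment of trees to sectors optimal, and an optimal hyperplane need not be unique. We single out one optimal classifier, with no restriction on the sectors it uses, and prove the following.

- It is determined by at most $2N-3$ training trees, and no choice of optimal classifier does better (Theorems 4.7 and 4.8).
- The VC dimension of tropical SVMs on tree space is also $2N-3$. This is the first case of a sharp Tverberg theorem for trees (Theorem 4.11).
- Its worst-case expected error has order $N/n$, compared with $N^2/n$ for a classical SVM (Theorems 4.13 and 4.14).

The margin is measured to the boundary between the two categories. Remark 4.2 compares this with the convention of [16].

Our construction starts from the cyclic projections that Gaubert and Sergeev [10] used to separate tropical convex sets; see also [4]. An approach to tropical SVMs through games, due to Allamigeon, Boïté, Gaubert and Molfessis, is reported in [8], and we do not claim the margin formula of Proposition 4.5 as new. Selecting a solution by a vanishing discount goes back to Blackwell [1]. The new point is that the discounted solution depends on very few ultrametrics.

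Gaubert and Meunier [9] proved a Tverberg theorem in the torus, which needs $(m-1)d+1$ points. When $m$ is a prime power, the upper bound in Theorem 4.11 can also be deduced from a topological theorem of Volovikov and Karasev [13, Theorem 5.2]. Our proof is elementary and covers every $m$. It moves a spare point in an extremal partition, as do the arguments of Roudneff [15] and Kaiser [12].

Sections 2 and 3 collect what we need on tropical convexity and trees. Section 4 contains the main results, Section 5 an algorithm, and Section 6 open problems. The longer proofs are in Appendix A.

## 2. Tropical Basics

We use the max-plus algebra; see [5] for background. Let $E$ be a set of $d$ indices. Maxima, minima and inequalities of vectors in $\mathbb R^E$ are coordinatewise. For $c\in\mathbb R$ we write $x+c$ for $x+c\mathbf 1$, and $\chi_e$ is the $e$-th unit vector.

**Definition 2.1 (Tropical Distance).** For $x,v\in\mathbb R^E$, let
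$$h(x,v)=\max_{e\in E}(x_e-v_e),\qquad d_{\rm tr}(x,v)=h(x,v)+h(v,x).$$
Then $d_{\rm tr}$ is a metric on the torus $\mathbb R^E/\mathbb R\mathbf 1$.

**Definition 2.2 (Tropical Convex Hull and Projection).** For a nonempty finite family $X$ in $\mathbb R^E$, let
$$\operatorname{tconv}(X)=\Big\{\max_{x\in X}(x+\lambda_x):\lambda_x\in\mathbb R\Big\},\qquad \pi_X(v)=\max_{x\in X}\big(x-h(x,v)\big).$$

Families may have repeated members, which are counted separately. The image of $\operatorname{tconv}(X)$ in the torus is compact. The following facts are immediate from the formulas.

- **(P1)** The vector $\pi_X(v)$ is the largest element of $\operatorname{tconv}(X)$ below $v$. It is nondecreasing in $v$ and in $X$.
- **(P2)** We have $\pi_X(v+c)=\pi_X(v)+c$. Hence $\pi_X$ is nonexpansive for $\|\cdot\|_\infty$.
- **(P3)** Each vector $x-h(x,v)$ agrees with $v$ in some coordinate.

## 3. Phylogenetic Trees

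From now on, $N\ge3$ and $E$ is the set of pairs in $[N]=\{1,\dots,N\}$.

**Definition 3.1 (Space of Ultrametrics).** Let $\mathcal U_N$ be the set of $x\in\mathbb R^E$ such that $x_{ik}\le\max(x_{ij},x_{jk})$ for all distinct $i,j,k$.

Up to adding constants, these are the distance vectors of equidistant trees, and we call them trees. Any finitely many of them can be given a common height by adding constants. The set $\mathcal U_N$ is closed under maxima, so it is tropically convex [14]. For $x\in\mathcal U_N$ and $t\in\mathbb R$, each of the conditions $x_{ij}<t$ and $x_{ij}\le t$ defines an equivalence relation on $[N]$, where every leaf is understood to be related to itself.

The first assertion below is a weighted form of the counting behind Bondy's theorem [2]. The second will save one more tree.

**Lemma 3.2.** *Let $u=\max_{a\in A}y^a$, where $A$ is finite and all $y^a\in\mathcal U_N$. Then $u=\max_{a\in B}y^a$ for some $B\subseteq A$ with $|B|\le N-1$. If some $y^a$ agrees with $u$ in two coordinates where $u$ takes different values, then we can take $|B|\le N-2$.*

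*Proof.* Let $t_1<\dots<t_s$ be the values of $u$. Let $\Pi_k$ be the partition of $[N]$ defined by $u_{ij}\le t_k$, and let $\Pi_0$ consist of singletons. For $B\subseteq A$, let $\Pi_k(B)$ be the partition defined by
$$u_{ij}\le t_k\quad\text{and}\quad y^a_{ij}<t_k\ \text{ for all }a\in B.$$
It refines $\Pi_k$ and is refined by $\Pi_{k-1}$. Counting blocks, we get
$$0\le\phi(B):=\sum_{k=1}^s\big(|\Pi_k(B)|-|\Pi_k|\big)\le|\Pi_0|-|\Pi_s|=N-1.$$

Suppose no member of $B$ attains the value $u_{ij}=t_k$ at the pair $ij$. Then $i$ and $j$ share a block of $\Pi_k(B)$. Adding an index that attains this value splits the block and increases $\phi$. Starting from $B=\emptyset$, this process stops after at most $N-1$ steps.

Under the extra hypothesis we have $\phi(\{a\})\ge2$. Starting from $\{a\}$, at most $N-3$ further steps are needed. ∎

**Definition 3.3 (Root Partition and Split Trees).** The *root partition* $\rho(x)$ of $x\in\mathcal U_N$ is defined by $x_{ij}<\max_e x_e$. It has at least two blocks. For $\emptyset\ne A\subsetneq[N]$, the *split tree* $\delta_A\in\mathcal U_N$ is $1$ on pairs with exactly one element in $A$, and $0$ on the other pairs.

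**Lemma 3.4.** *If $X\subseteq\mathcal U_N$ and $y\in\operatorname{tconv}(X)$, then $\rho(y)$ is the common refinement of the root partitions of a nonempty subfamily of $X$.*

*Proof.* Write $y=\max_x(x+\lambda_x)$, and keep those $x$ for which $\max_e x_e+\lambda_x=\max_e y_e$. A coordinate of $y$ is maximal exactly when it is maximal for one of these $x$. ∎

## 4. Tropical SVMs

### 4.1. Hard Margin

**Definition 4.1 (Tropical Classifier and Margin).** A *tropical classifier* is a function
$$g(x)=\max_{e\in I}(\omega_e+x_e)-\max_{e\notin I}(\omega_e+x_e),\qquad\omega\in\mathbb R^E,\ I\subseteq E,$$
where $\max\emptyset=-\infty$. Its *margin* on a finite sample with categories $P$ and $Q$ is the least of the numbers $g(p)$, $p\in P$, and $-g(q)$, $q\in Q$. The sample is *tropically separable* if some tropical classifier has positive margin.

Thus $g$ assigns to $P$ the sectors indexed by $I$ of the tropical hyperplane $H_\omega$. A small perturbation of $\omega$ shows that this notion of separability is the one in [16, Definition 4.7].

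For $\emptyset\ne I\ne E$ we have $|g(x)-g(y)|\le d_{\rm tr}(x,y)$, and subtracting $g(x)$ from the coordinates of $x$ in $I$ gives a zero of $g$. So $|g(x)|$ is the tropical distance, in the torus, from $x$ to the decision boundary.

**Remark 4.2.** In [16], distance is measured to all of $H_\omega$, including walls between sectors of the same category. These walls affect no prediction, and counting them makes the number of support points unbounded already in $\mathbb R^3/\mathbb R\mathbf 1$.

To see this, take $M\ge8$, $Q=\{(-1,-1,0)\}$ and $P=\{(t,-t,0):t\in\frac1M\mathbb Z,\ |t|\le1\}$. Every separating hyperplane puts $t=1$ in sector 1, $t=-1$ in sector 2, and $Q$ in sector 3. It therefore passes within $1/M$ of $P$. After any one point $t_0$ with $|t_0|\le\frac12$ is deleted, the hyperplane with $\omega=(-t_0,t_0,-\frac14)$ separates the rest at distance at least $2/M$.

We now choose among the optimal classifiers. For later use we allow $m\ge2$ nonempty finite families $\mathbf X=(X_1,\dots,X_m)$, indexed modulo $m$. For $0<\theta<1$, consider the system
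$$u^k=\pi_{X_k}(\theta u^{k-1}),\qquad k=1,\dots,m,\tag{1}$$
where $\theta u$ is the ordinary scalar multiple. Let $D$ be the largest value of $d_{\rm tr}(x,0)$ over the data.

**Proposition 4.3.** *System (1) has a unique solution $(u_\theta^k)_k$. It is nondecreasing in each $X_k$ and satisfies $-D/(1-\theta)\le u^k_\theta\le0$. If $c_\theta$ is the largest coordinate of $u^1_\theta$, then the limits*
$$u^k=\lim_{\theta\to1}(u^k_\theta-c_\theta),\qquad z=-\lim_{\theta\to1}(1-\theta)c_\theta\in[0,D]$$
*exist and satisfy*
$$u^k=z+\pi_{X_k}(u^{k-1}),\qquad k=1,\dots,m.\tag{2}$$
*Moreover, $z=0$ if and only if the hulls $\operatorname{tconv}(X_k)$ have a common point.*

*Proof.* By (P1) and (P2), the right side of (1) is a monotone contraction, and it is nondecreasing in each $X_k$. Iterating from $0$ gives the unique solution and its monotonicity. By (P1) and (P3), we have $\min_e v_e-D\le\pi_{X_k}(v)\le v$. So all iterates have coordinates in $[-D/(1-\theta),0]$.

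Since $u^k_\theta\in\operatorname{tconv}(X_k)$, its coordinates differ by at most $D$. By (P3), in some coordinate $u^k_\theta-u^{k-1}_\theta$ equals $-(1-\theta)u^{k-1}_\theta$, and so lies in $[0,D]$. Hence all $u^k_\theta-c_\theta$ stay bounded, as does $(1-\theta)c_\theta$. These are semialgebraic functions of $\theta$, so they have limits at $1$. Passing to the limit in
$$u^k_\theta-c_\theta=-(1-\theta)c_\theta+\pi_{X_k}\big(\theta(u^{k-1}_\theta-c_\theta)\big)$$
gives (2).

If $z=0$, then $u^k\le u^{k-1}$ for all $k$, so the $u^k$ coincide and give a common point. Conversely, let $y$ be a common point. Add a constant to $y$ so that $y\le u^k$ for all $k$, with equality for some $k$ in some coordinate. Then (2) gives $u^k\ge z+y$ for all $k$, so $z=0$. ∎

**Definition 4.4 (Canonical Tropical SVM).** Let $P,Q$ be nonempty with disjoint hulls, and let $(u,w)=(u^1,u^2)$ and $z>0$ be the limits for $\mathbf X=(P,Q)$. The *canonical tropical SVM* is the classifier with
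$$\omega=-\min(u,w),\qquad I=\{e:w_e<u_e\}.\tag{3}$$
For a sample with only one category, it is the constant classifier for that category, whose margin is infinite.

**Proposition 4.5.** *Nonempty families $P,Q$ are tropically separable if and only if their hulls are disjoint. In that case the canonical tropical SVM has maximum margin, and this margin is*
$$z=\tfrac12\,d_{\rm tr}\big(\operatorname{tconv}(P),\operatorname{tconv}(Q)\big).$$

*Proof.* Suppose $g'$ has margin $z'>0$. The sets $\{g'\ge z'\}$ and $\{g'\le-z'\}$ are tropically convex. Therefore
$$2z'\le g'(a)-g'(b)\le d_{\rm tr}(a,b)\quad\text{for all }a\in\operatorname{tconv}(P),\ b\in\operatorname{tconv}(Q).\tag{4}$$
In particular, the hulls are disjoint.

Now assume they are disjoint, and let $g$ be given by (3). For $p\in P$, equation (2) gives $u\ge z+p-h(p,w)$, and symmetrically for $q\in Q$. That is,
$$h(p,u)\le h(p,w)-z,\qquad h(q,w)\le h(q,u)-z.\tag{5}$$
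For $e\notin I$ we have $\omega_e+p_e=p_e-u_e\le h(p,w)-z$, whereas $\max_e(\omega_e+p_e)\ge h(p,w)$. Hence $g(p)\ge z$. Likewise $g(q)\le-z$.

Finally, (2) shows that $u$ and $w$ lie in the two hulls and that $\|u-w\|_\infty\le z$. So $d_{\rm tr}(u,w)\le2z$, and (4) completes the proof. ∎

### 4.2. Support Trees

**Definition 4.6 (Support Set).** A subsample $S$ of a tropically separable sample is a *support set* if every subsample containing $S$ has the same canonical tropical SVM, and the same optimal margin, as the whole sample.

**Theorem 4.7.** *Every tropically separable sample in $\mathcal U_N$ has a support set of at most $2N-3$ trees.*

**Theorem 4.8.** *For every $N\ge3$, there is a tropically separable sample of $2N-3$ trees in $\mathcal U_N$ whose optimal margin strictly increases when any one tree is deleted.*

Both proofs are in the Appendix. Theorem 4.8 concerns only the margin, so no other rule for choosing an optimal classifier can improve Theorem 4.7.

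**Example 4.9.** Let $N=3$, with coordinates $(x_{12},x_{13},x_{23})$, and let
$$P=\{(20,20,4),(4,20,20)\},\qquad Q=\{(20,18,20)\}.$$
The solution of (1) is $u_\theta=-a\mathbf 1$ and $w_\theta=(0,-2,0)-\theta a$, where $a=2\theta/(1-\theta^2)$. So $z=1$, $u=0$, $w=(1,-1,1)$, and
$$g(x)=x_{13}+1-\max(x_{12},x_{23}).$$
Deleting either tree of $P$ raises the optimal margin from $1$ to $9$.

The following lemma is the main step. At the smallest entry of the solution, the discount forces the extra hypothesis of Lemma 3.2.

**Lemma 4.10.** *Let $X_1,\dots,X_m$ be nonempty finite families in $\mathcal U_N$ whose hulls have no common point, and fix $\theta$. There are nonempty $Y_k\subseteq X_k$ with*
$$\sum_k|Y_k|\le m(N-1)-1$$
*such that (1) has the same solution for all families $Z_k$ with $Y_k\subseteq Z_k\subseteq X_k$.*

*Proof.* Write $v^k=u^k_\theta$. It is the maximum of the ultrametrics $y^x=x-h(x,\theta v^{k-1})$ over $x\in X_k$. By Lemma 3.2, a subfamily $Y_k$ of size at most $N-1$ gives the same maximum.

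Let $v^k_e=-\mu$ be the smallest entry of all the vectors $v^1,\dots,v^m$. These vectors are nonpositive, and they are not all zero because $0$ is not a common point of the hulls. Hence $\mu>0$.

For this $k$, choose $x\in X_k$ with $y^x_e=v^k_e$. By (P3), there is a coordinate $f$ with $y^x_f=\theta v^{k-1}_f$. Since $y^x\le v^k\le\theta v^{k-1}$, we obtain
$$y^x_f=v^k_f=\theta v^{k-1}_f\ge-\theta\mu>-\mu=v^k_e.$$
By the second part of Lemma 3.2, we can take $|Y_k|\le N-2$ for this $k$.

If $Y_k\subseteq Z_k\subseteq X_k$ for all $k$, then $\pi_{Z_k}(\theta v^{k-1})=v^k$ by (P1). The claim follows from uniqueness of the solution. ∎

Lemma 4.10 also yields a sharp Tverberg theorem, proved in the Appendix.

**Theorem 4.11.** *Let $m\ge2$. Any family of $m(N-1)$ trees in $\mathcal U_N$ can be partitioned into $m$ nonempty parts whose tropical convex hulls have a common point. Some family of $m(N-1)-1$ trees has no such partition.*

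Recall that a set is *shattered* if every labeling of it is separable, and that the VC dimension is the largest size of a shattered set.

**Corollary 4.12.** *The VC dimension of tropical classifiers on $\mathcal U_N$ is $2N-3$.*

*Proof.* By Proposition 4.5, a set is shattered exactly when each partition into two nonempty parts has disjoint hulls. Apply Theorem 4.11 with $m=2$. ∎

The shattered set found in the Appendix consists of the split trees of the $2N-3$ branches of one unrooted binary tree.

### 4.3. Error Rates

A distribution of $(x,y)\in\mathcal U_N\times\{\pm1\}$ is *tropically separable* if some tropical classifier satisfies $yg(x)>0$ almost surely. Write $\operatorname{err}(g)=\Pr(yg(x)\le0)$. Let $\hat g_n$ be the canonical tropical SVM trained on $n\ge1$ independent observations.

**Theorem 4.13.** *Let $\kappa=2N-3$. For every tropically separable distribution,*
$$\mathbb E\operatorname{err}(\hat g_n)\le\frac{\kappa}{n+1}.$$
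*If $n>2\kappa$ and $0<\eta<1$, then with probability at least $1-\eta$,*
$$\operatorname{err}(\hat g_n)\le\frac{2\big(\kappa\ln4+\ln(1/\eta)\big)}{n-2\kappa}.$$

*Proof.* Given Theorem 4.7, these are the arguments of [17] and [3], respectively.

Take $n+1$ observations and a support set of size at most $\kappa$. Leaving out an observation outside this set does not change the classifier, so that observation is still classified correctly. At most $\kappa$ of the $n+1$ leave-one-out predictions are wrong, and exchangeability gives the first bound.

For the second, split the $n$ indices in advance into $2\kappa$ blocks of size at least $\lfloor n/(2\kappa)\rfloor$. Some $\kappa$ blocks contain a support set. The classifier trained on them is $\hat g_n$, and it is correct on the other blocks, which hold at least $(n-2\kappa)/2$ observations. For a fixed choice of $\kappa$ blocks, the probability that their classifier has error above $\varepsilon$ and is correct on the other blocks is at most $\exp(-\varepsilon(n-2\kappa)/2)$. There are at most $4^\kappa$ choices, and a union bound finishes the proof. ∎

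**Theorem 4.14.**

(i) *For every learning rule and every $n\ge2N$, there is a tropically separable distribution on $\mathcal U_N\times\{\pm1\}$ for which the expected error is at least $\dfrac{N-2}{3(n+1)}$.*

(ii) *For every $n\ge2d$, there is a distribution on $\mathcal U_N\times\{\pm1\}$, both tropically and linearly separable, for which the classical hard margin SVM has expected error at least $\dfrac{\binom N2-1}{3(n+1)}$.*

In (ii), the classical SVM is also taken to be constant on samples with one category. The proof is in the Appendix.

**Remark 4.15.** The molecular clock is essential. For $e\in E$, consider the non-equidistant star tree with distances $x^e_{ij}=1+|\{i,j\}\cap e|$. It lies in the open sector $e$ of $H_{\mathbf 0}$, so these $\binom N2$ trees are shattered.

**Remark 4.16.** The method applies to arbitrary data whose matrix has tropical rank at most $r$. In an irredundant maximum $u=\max_{a\in B}y^a$, each $a$ is the unique maximizer in some coordinate $e_a$. The matrix $(y^a_{e_b})_{a,b\in B}$ is then tropically nonsingular, so $|B|\le r$. With this in place of Lemma 3.2, the same proofs give support sets of size at most $2r$ and Tverberg partitions of any $mr+1$ points. In particular, Theorem 4.13 holds on the whole torus with $\kappa=2d$.

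## 5. Algorithm

System (1) can be solved by iteration, without enumerating assignments of trees to sectors.

**Algorithm 1 (Tropical Classifier via Discounted Projections).**

*Input:* nonempty separable training sets $P,Q$, a discount $\theta\in(0,1)$, and a number of steps $t$.

1. Set $(u,w)\leftarrow(0,0)$.
2. Repeat $t$ times: $(u,w)\leftarrow\big(\pi_P(\theta w),\pi_Q(\theta u)\big)$.
3. Return the classifier (3).

For $n$ trees, each step takes $O(nN^2)$ arithmetic operations.

**Proposition 5.1.** *Let $z$ be the optimal margin. The output of Algorithm 1 has margin at least*
$$z-4D(1-\theta)-\frac{2D\theta^t}{1-\theta},$$
*whenever this number is positive.*

*Proof.* The limit pair $(u,w)$ has sup norm at most $2D$, because $-D\le u\le0$ and $\|u-w\|_\infty\le z\le D$. By (2), one step of the iteration moves the pair $(u,w)-z/(1-\theta)$ by at most $2D(1-\theta)$. So this pair is within $2D$ of the fixed point $(u_\theta,w_\theta)$, and all entries of the fixed point are at most $4D-z/(1-\theta)$.

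It follows that $\theta w_\theta\ge w_\theta+z-4D(1-\theta)$. For $p\in P$, system (1) now gives
$$h(p,u_\theta)\le h(p,\theta w_\theta)\le h(p,w_\theta)-z+4D(1-\theta),$$
and symmetrically for $Q$. The $t$-th iterate is within $D\theta^t/(1-\theta)$ of the fixed point. It therefore satisfies (5) with $z$ replaced by the stated number, and we conclude as in Proposition 4.5. ∎

Thus $O\big((D/\varepsilon)\log(D/\varepsilon)\big)$ steps give margin at least $z-\varepsilon$, for $0<\varepsilon\le z/2$. This guarantee concerns the margin. Theorem 4.13 is stated for the exact canonical classifier.

## 6. Discussion

On equidistant trees, the number $2N-3$ plays the role that $d+1$ plays for a classical SVM in $\mathbb R^d$. It is both the VC dimension and the sharp bound on the number of support points. This gives one geometric explanation of the kind sought in [16]. Our comparison with classical SVMs is a worst-case statement for large $N$, and it does not by itself account for the five-leaf simulations reported there.

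**Problem 6.1.** What is the expected size of a smallest support set when gene trees are drawn from the multispecies coalescent and labeled by a fixed tropical classifier?

Theorems 4.13 and 4.14(i) leave a constant factor undetermined.

**Problem 6.2.** What is the asymptotic value, as $n\to\infty$, of $n$ times the minimax expected error on $\mathcal U_N$? Does the canonical tropical SVM attain it?

## Appendix A. Technical Details

### A.1. Proof of Theorem 4.7

If only one category occurs, one tree is a support set. Otherwise the hulls of $P$ and $Q$ are disjoint, and Lemma 4.10 with $m=2$ gives, for each $\theta$, a subsample of at most $2N-3$ trees meeting both categories.

There are finitely many subsamples, so the same subsample $S$ occurs along a sequence $\theta_j\to1$. Every subsample containing $S$ has the same solution of (1) as the whole sample at each $\theta_j$. The limits of Proposition 4.3 exist for both samples, so they coincide. Hence the classifier (3) and the margin $z$ coincide. ∎

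### A.2. Proof of Theorem 4.8

List the leaves as $\tau_1,\dots,\tau_N$, taking first those with the parity of $N$ in increasing order, and then the others in increasing order. A *segment* is a set of consecutive terms of this list.

**Claim.** *A segment $C$ with $2\le|C|<N$ that contains both or neither of $\tau_1,\tau_2$ is not an interval of integers.*

Suppose it is. Then it contains both parities, so it contains $N$ and the next term of the list. If $N$ is even, that term is $1$. If $N$ is odd, that term is $2$, so $C$ contains $3=\tau_2$ and hence $\tau_1=1$. In both cases $C=[N]$, a contradiction.

For $0\le\varepsilon<1$, let $P=\{p^1,\dots,p^{N-1}\}$ and $Q_\varepsilon=\{q^2,\dots,q^{N-1}\}$, where
$$p^k=\delta_{[k]},\qquad q^2=\max\big(\delta_{\{\tau_1,\tau_2\}},(1-\varepsilon)\delta_{\{\tau_1\}}\big),\qquad q^k=\delta_{\{\tau_1,\dots,\tau_k\}}\quad(k\ge3).$$
These are $2N-3$ ultrametrics. For $\varepsilon>0$, the partition $\rho(q^2)$ consists of $\{\tau_1,\tau_2\}$ and its complement. For $\varepsilon=0$, the first block splits into singletons.

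Suppose that $y$ lies in the hulls of nonempty subfamilies $P'\subseteq P$ and $Q'\subseteq Q_\varepsilon$. By Lemma 3.4, every block of $\rho(y)$ is both an interval and a segment, and every block of size at least two contains both or neither of $\tau_1,\tau_2$. By the Claim, all blocks are singletons. We apply Lemma 3.4 again, with three observations about root partitions.

- In $P$, only $p^k$ separates $k$ from $k+1$. Hence $P'=P$.
- In $Q_\varepsilon$, only $q^k$ separates $\tau_k$ from $\tau_{k+1}$, for $k\ge2$. Hence $Q'=Q_\varepsilon$.
- If $\varepsilon>0$, no member of $Q_\varepsilon$ separates $\tau_1$ from $\tau_2$. Hence $\varepsilon=0$.

So for $\varepsilon>0$ the sample $(P,Q_\varepsilon)$ is separable. Its hulls contain $\max_kp^k=\mathbf 1$ and $\max_kq^k=\mathbf 1-\varepsilon\chi_{\tau_1\tau_2}$. By Proposition 4.5, its optimal margin is at most $\varepsilon/2$.

For $\varepsilon=0$, every proper subsample meeting both categories has disjoint hulls. By compactness, all these finitely many pairs of hulls are at distance at least some $c>0$. Passing from $0$ to $\varepsilon$ lowers each coordinate of a tropical combination of the $q^k$ by an amount in $[0,\varepsilon]$. The distances therefore remain at least $c-\varepsilon$.

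Choose $0<\varepsilon<\min(1,c/2)$. Then every such subsample has optimal margin at least $(c-\varepsilon)/2>\varepsilon/2$. A subsample with one category has infinite margin. ∎

### A.3. Proof of Theorem 4.11

**Upper bound.** Suppose that a family of $m(N-1)$ trees has no partition of the required kind. For each $\theta$, choose an ordered partition $\mathbf X$ into $m$ nonempty parts that maximizes the sum of all entries of the solution of (1). Take $\mathbf Y=(Y_1,\dots,Y_m)$ from Lemma 4.10. Some member $x$ of the family lies in no $Y_k$.

Fix $k$ and move $x$ to the $k$-th part. The new partition contains $\mathbf Y$ part by part. By monotonicity, its solution is at least the solution for $\mathbf Y$, which is the solution for $\mathbf X$. By maximality, they are equal. Consequently
$$x-h(x,\theta u^{k-1}_\theta)\le u^k_\theta\qquad\text{for every }k.$$

The same $\mathbf X$ and $x$ occur along a sequence $\theta_j\to1$. Subtracting $c_\theta$ and passing to the limit gives $x-h(x,u^{k-1})+z\le u^k$, that is,
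$$h(x,u^k)\le h(x,u^{k-1})-z\qquad\text{for every }k.$$
Summing over $k$ gives $z\le0$. By Proposition 4.3, the hulls of $\mathbf X$ have a common point, a contradiction.

**Lower bound.** The edges of the unrooted binary caterpillar with leaves in the order $1,\dots,N$ correspond to the splits given by $[k]$, for $1\le k\le N-1$, and by $\{k\}$, for $2\le k\le N-1$. Take $m-1$ copies of each $\delta_{[k]}$ and one copy of each of these $\delta_{\{k\}}$. This family has $m(N-1)-1$ members.

Suppose that $m$ disjoint subfamilies have a common point $y$ in their hulls, and let $\rho(y)$ have $b\ge2$ blocks. By Lemma 3.4, each subfamily contains splits whose common refinement is $\rho(y)$. Deleting $s$ edges of a tree leaves $s+1$ components, so each subfamily uses at least $b-1$ splits. At least $m(b-1)$ members are thus used, and none of them cuts a block of $\rho(y)$.

Choose one leaf from each block. Distinct used splits restrict to distinct splits of the subtree spanned by these $b$ leaves, so there are at most $2b-3$ of them. At most $b-1$ come from the nested sets $[k]$. Counting multiplicities, the number of used members is at most
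$$(2b-3)+(m-2)(b-1)=m(b-1)-1,$$
a contradiction. ∎

### A.4. Proof of Theorem 4.14

**(i)** We use the standard construction; compare [6]. Take a shattered set of $2N-3$ trees. Give mass $1/(n+1)$ to each of $2N-4$ of them and the remaining mass to the last one. Choose the labels independently and uniformly at random. Every labeling gives a tropically separable distribution.

Each of the first $2N-4$ trees is missing from the sample with probability $(1-\frac1{n+1})^n>\frac13$. Any rule then errs on it with probability at least $\frac12$. The error averaged over labelings is therefore at least $(N-2)/(3(n+1))$, and some labeling attains this.

**(ii)** Let $\varepsilon=1/d$. Give label $+1$ and mass $1/(n+1)$ to each of the $d-1$ ultrametrics $p^e=-\chi_e$ with $e\ne12$. Give label $-1$ and the remaining mass, which exceeds $\frac12$, to $q=-\varepsilon\chi_{12}$. The labels are the signs of both
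$$x_{12}+\tfrac\varepsilon2\qquad\text{and}\qquad x_{12}+\tfrac\varepsilon2-\max_{e\ne12}x_e,$$
so the distribution is linearly and tropically separable.

Suppose the sample contains $q$ and exactly $s\ge1$ distinct positive trees. The point of their ordinary convex hull nearest to $q$ is their mean $\bar p$. Put $v=\bar p-q$, so that $\|v\|_2^2=1/s+\varepsilon^2$. The classical SVM uses the sign of
$$\langle x-q,v\rangle-\tfrac12\|v\|_2^2.$$
At an unseen $p^e$, this equals $\frac12(\varepsilon^2-1/s)<0$. Hence every unseen positive tree is misclassified, and the same is true when $s=0$.

Since $n\ge2d\ge6$, the probability that the sample contains $q$ and misses a given $p^e$ is at least
$$\Big(1-\frac1{n+1}\Big)^n-2^{-n}\ge\exp(-1)-2^{-6}>\frac13.$$
Summing over the $d-1$ positive trees proves the bound. ∎
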